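# The low-dimensional Gauss Transform is equivalent to counting orthogonal vectors

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The *Discrete Gauss Transform* takes $n$ sources and $n$ queries in $\mathbb R^d$ and returns, at each query, the average of the Gaussians centered at the sources. Solvers for the heat equation need it in few dimensions and to many digits, while kernel methods need it in more dimensions and to fewer digits. We write $\varepsilon\le 1/n$ for the additive error and $L=\lceil\log(1/\varepsilon)\rceil$, and we take the input coordinates to have $O(L)$ bits.

Direct summation is quadratic in $n$. The Fast Gauss Transform [GS91] takes time $nL^{O(d)}$, which is exponential in $d$. Axiotis, Makelov and Yuan [AMY] gave evidence that one of these prices has to be paid. Assuming the Orthogonal Vectors (**OV**) conjecture, they ruled out time $n^{2-\delta}L^{d^{1/2-\eta}}$ in slowly growing dimension.

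A theorem of this kind says nothing if the conjecture fails. The possibility deserves attention now that the Strong Exponential Time Hypothesis, the usual justification for the conjecture, has been refuted (see the account in [MIT26]). Would a breakthrough on Boolean vectors lift the curse of dimensionality from the Gauss transform? Or is a sum of real exponentials, computed to many digits, hard for reasons of its own?

We show that in low dimension the Gauss transform is exactly as hard as *counting* orthogonal vectors. Let $\theta\in[1,2]$ be the limiting exponent, as $c\to\infty$, of the following problem: for each of $n$ vectors in $\{0,1\}^{c\log n}$, count the vectors of a second list that are orthogonal to it. The **OV** conjecture implies $\theta=2$. The following statements hold whatever the value of $\theta$.

- **Fixed dimension.** For every fixed $d$ and $\eta>0$, the transform can be computed in time $O(n^{\theta+\eta}L^{p})$, where $p$ is an absolute constant (Theorem 5.7). For $1\le\tau<\theta$, time $O(n^\tau L^p)$ requires $p=\Omega(d)$ as $d$ grows (Theorem 4.3). So the best exponent of $L$ drops from $\Theta(d)$ to $O(1)$ when the exponent of $n$ passes $\theta$.
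- **Growing dimension.** Put $\mu=d\log(2+L/d)$. The same upper bound holds whenever $\mu=O(\log n)$, for example in dimension $O(\log n)$ with inverse polynomial error. For $1\le\tau<\theta$, time $O(n^\tau)$ is impossible if $d\to\infty$, both $d$ and $L$ are $n^{o(1)}$, and both $\mu$ and $L$ exceed a sufficiently large multiple of $\log n$ (Theorem 4.4).
- **Other transforms.** The fixed-dimension statements also hold for the potentials $\|u-v\|^{-s}$ of the fast multipole method [GR87], for rational $s>0$. Moreover, $\theta$ is the limiting exponent of computing $n$ given Fourier coefficients of an $n$-sparse one-dimensional signal of polynomial length, to inverse polynomial error (Section 6).

The lower bounds sharpen earlier work. The upper bound is our main contribution. To our knowledge it is the first converse to a fine-grained hardness theorem for kernel summation, and it lets algorithms pass between all of the problems above with no loss in the exponent of $n$. We do not determine $\theta$, and we do not prove an equivalence with the decision version of **OV**.

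One lemma drives both directions. Suppose that the entries of a matrix are multiplied by $e^{B(x,y)}$, where $B$ is bilinear in $O(\log n)$ variables and $|B|$ is at most a small multiple of $\log n$. This factor may be far from $1$, yet it can be inserted or removed at a cost of $n^\eta$. In the lower bound, the lemma removes the unwanted terms created by packing many bits into one integer. In the upper bound, it rounds the points to a grid. That grid is still exponentially too fine, and we coarsen it with a second Taylor expansion, this time a $p$-adic one.

## 2 Preliminaries

We begin with the problems that appear in the reductions. Logarithms are to base $2$, and $\chi(t)=\exp(2\pi\mathbf i\,t)$.

**Problem 2.1 (Counting orthogonal vectors).** Given $u_1,\dots,u_n,v_1,\dots,v_n\in\{0,1\}^d$, compute for every $i$ the number of $j$ with $\langle u_i,v_j\rangle=0$.

We denote this problem by $\#\mathbf{OV}(n,d)$. The version that asks only for the total number of orthogonal pairs is treated in Section 6.3.

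**Definition 2.2.** Let $\theta$ be the infimum of all $\tau$ such that, for every constant $c$, the problem $\#\mathbf{OV}(n,\lceil c\log n\rceil)$ can be solved in time $O(n^\tau)$.

Clearly $1\le\theta\le2$. The **OV** conjecture says that the corresponding infimum is $2$ even for detecting one orthogonal pair.

**Problem 2.3 (Counting version of Hopcroft's problem).** Given $x_1,\dots,x_n,y_1,\dots,y_n\in\{0,\dots,U\}^d$, where $U\ge2$, compute
$$N_{i,t}=|\{j:\langle x_i,y_j\rangle=t\}|$$
for every $i$ and every $0\le t\le dU^2$.

We denote this problem by $\#\mathbf{Hop}(n,d,U)$.

**Problem 2.4 (Approximate Gauss transform).** Let $\varepsilon\le1/n$ and $L=\lceil\log(1/\varepsilon)\rceil$. We are given $u_1,\dots,u_n,v_1,\dots,v_n\in\mathbb R^d$, whose coordinates have at most $L$ bits on each side of the binary point. Compute, within $\varepsilon$ and for every $i$,
$$F(u_i)=\frac1n\sum_{j=1}^n e^{-\|u_i-v_j\|^2}.$$

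We denote this problem by $\mathbf{GT}(n,d,\varepsilon)$. Since the Gaussian is Lipschitz, real coordinates may always be rounded to $O(L+\log d)$ fractional bits. Our last problem is the local form of the transform.

**Problem 2.5 (Exponential sums).** Given $x_1,\dots,x_n,y_1,\dots,y_n\in[0,1]^d$ and $\lambda\in\mathbb C$, compute $\sum_j\exp(\lambda\langle x_i,y_j\rangle)$ within $\varepsilon$ for every $i$.

We denote this problem by $\mathbf{Exp}(n,d,\lambda,\varepsilon)$.

**Conventions.** Lists may contain repetitions. They may also have fewer than $n$ points, since we can pad them with copies of the origin and subtract the contribution of the copies.

We always have $L\ge\log n$, and we write
$$\rho=L/\log n\ge1.$$
Multiplicative constants may depend on $c$ and $\eta$, and on $d$ when it is fixed. The exponents in $L^{O(1)}$, $U^{O(1)}$ and $S^{O(1)}$ are absolute constants.

The reductions do their own arithmetic with $L^{O(1)}$ bits, which makes its rounding errors negligible. The accuracy that they request from a subroutine is always stated. All reductions are deterministic, so the results hold for deterministic algorithms. They also hold for bounded-error algorithms, with $\theta$ defined accordingly, after repeating each call and taking medians.

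### 2.1 Weights and small perturbations

Each problem above asks for row sums of implicitly given matrices. A *call to $K$* asks for the row sums of the matrix $K$ restricted to some set of columns.

**Lemma 2.6.** Let $K$ have at most $n$ columns and entries of modulus at most $M$, where $M\ge1$.

(a) If $w$ is a vector of nonnegative $b$-bit integers, then $b$ exact calls to $K$ give $Kw$ exactly.

(b) If $w$ has entries in $[0,1]$ and $\epsilon\le1$, then $O(\log(nM/\epsilon))$ calls with error $\epsilon$ give every entry of $Kw$ within $3\epsilon$.

*Proof.* Make one call for each binary position, on the columns whose weight has a $1$ there. In (b), first truncate the weights to precision $\epsilon/(nM)$. The truncation costs $\epsilon$, and the calls cost at most $\sum_{k\ge0}2^{-k}\epsilon=2\epsilon$. □

All our short expansions have the order given by the next lemma.

**Lemma 2.7.** For all $c,\eta>0$ there is $\gamma\in(0,1)$ such that, with $\kappa=\lceil\gamma\log n\rceil$ and $m\le c\log n$, there are $O(n^\eta)$ monomials of degree at most $2\kappa$ in $m$ variables.

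*Proof.* Their number is $\binom{m+2\kappa}{2\kappa}\le(e(1+c/\gamma))^{2\kappa}$, and $\gamma\log(e(1+c/\gamma))\to0$ as $\gamma\to0$. □

**Lemma 2.8 (Perturbation).** For all $c,\eta>0$ there is a constant $C$ with the following property. Let $K$ be a matrix with at most $n$ rows and columns and with $|K_{ij}|\le2^{cL}$. Let $m\le c\log n$, and let $p_i\in\mathbb C^m$ and $q_j\in[0,1]^m$ satisfy
$$\|p_i\|_1\le cL,\qquad|\langle p_i,q_j\rangle|\le2^{-C\rho}\log n,$$
where $\langle p,q\rangle=\sum_rp_rq_r$. Then the row sums of $K_{ij}\exp\langle p_i,q_j\rangle$ can be computed within $2^{-cL}$ using $O(n^\eta L)$ calls to $K$ with error $2^{-CL}$, and $O(n^{1+\eta}L^{O(1)})$ further time.

*Proof.* Take $\gamma$ and $\kappa$ from Lemma 2.7, and put $\delta=2^{-C\rho}/\gamma$. Then $|\langle p_i,q_j\rangle|\le\delta\kappa$. For large $C$ we have $e\delta\le2^{-C\rho/2}$. So for $|z|\le\delta\kappa$,
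$$\Big|e^z-\sum_{k<\kappa}\frac{z^k}{k!}\Big|\le\frac{2|z|^\kappa}{\kappa!}\le2(e\delta)^\kappa\le2\cdot2^{-C\gamma L/2}.$$
By the multinomial theorem, the $i$-th row sum therefore differs from
$$\sum_{|\alpha|<\kappa}\frac{p_i^\alpha}{\alpha!}\sum_jK_{ij}\,q_j^\alpha$$
by at most $2n\,2^{cL}\,2^{-C\gamma L/2}$.

Compute the inner sums by Lemma 2.6(b). Since $\sum_\alpha|p_i^\alpha|/\alpha!\le e^{cL}$, this adds an error of at most $3e^{cL}2^{-CL}$. As $n\le2^L$, both errors are below $2^{-cL}/3$ when $C$ is large.

**Running time:** There are $O(n^\eta)$ multi-indices. Each needs $O(L)$ calls and $nL^{O(1)}$ time. □

## 3 Previous work

We now review the results closest to ours and the ideas that we borrow.

### 3.1 Lower bounds for kernel and Fourier sums

Backurs, Indyk and Schmidt [BIS17] proved conditional quadratic lower bounds for Gaussian kernel problems in superlogarithmic dimension. The low-dimensional bounds of [AMY] build on the reductions of Williams [Wil18] and Chen [Che18] from **OV** to Hopcroft's problem. Saha, Xu and Ye [SXY26] extended the hardness of Hopcroft's problem and of closest pair to every constructible dimension $\omega(1)$.

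Alman and Guan [AG24], refining [ACSS20], recover a histogram of distances from several kernel sums. For $d=o(\log n)$ they obtain quadratic hardness once $\log L\ge\widetilde\Omega((\log n)/d)$. Lemma 4.2 below is a version of their argument. Bringmann et al. [BKM+23] proved **OV**-hardness of the non-equispaced Fourier transform by packing vectors into integers. Lemma 4.1 also packs vectors, but it works in a constant base and cancels the resulting error.

All of these reductions go from **OV** to the geometric or numerical problem.

### 3.2 Chen and Williams's reduction from exact inner product to OV

Chen and Williams [CW19] showed that several decision and approximation problems are equivalent to **OV**. Their reduction from exact inner product preserves counts. We include it in the form that we need.

**Lemma 3.1 (after [CW19]).** For all constants $c,Q,\eta$, the problem $\#\mathbf{Hop}(n,m,Q)$ with $m\le c\log n$ can be solved in time $O(n^{\theta+\eta})$.

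*Proof.* Split the coordinates into $b=\lceil m/k\rceil$ blocks of constant length $k$, and fix a sequence $(t_1,\dots,t_b)\in\{0,\dots,kQ^2\}^b$. We build Boolean vectors indexed by pairs $(r,z)$, where $r$ is a block and $z\in\{0,\dots,Q\}^k$.

The vector for $x$ has a $1$ at $(r,z)$ if the $r$-th block of $x$ equals $z$. The vector for $y$ has a $1$ there if the inner product of $z$ with the $r$-th block of $y$ differs from $t_r$. The two vectors are orthogonal exactly when the block inner products of $x$ and $y$ are $t_1,\dots,t_b$. Adding the counts over all sequences with sum $t$ gives $N_{i,t}$.

**Running time:** For large $k$ there are $(kQ^2+1)^b=O(n^{\eta/2})$ sequences. Each gives an instance of $\#\mathbf{OV}$ in dimension $b(Q+1)^k=O(\log n)$, which takes time $O(n^{\theta+\eta/2})$. □

### 3.3 Taylor corrections and multimodular evaluation

Correcting a matrix entrywise by a truncated exponential is a standard device for nonuniform Fourier transforms [RT18]. Polynomial approximations of low degree in $O(\log n)$ variables are used in [AA22]. Lemma 2.8 combines the two.

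Kedlaya and Umans [KU11] evaluate polynomials by reducing the evaluation points modulo many small primes. Bhargava et al. [BGG+22] use prime powers and derivatives to make the primes smaller, and Ghosh et al. [GHH+23] carry the approach over to numerical evaluation. Those algorithms read a dense list of coefficients, which for us would be much longer than $n^2$. Lemma 5.4 applies their idea to the kernel itself, and never writes out such a list.

## 4 The hardness of the Gauss Transform below the exponent θ

In this section we reduce $\#\mathbf{OV}$ to the Gauss transform. The loss in the exponent is arbitrarily small.

### 4.1 Packing Boolean vectors into few integers

**Lemma 4.1.** For all $c,\eta>0$ there is a constant $C$ with the following property. Let $m=\lceil c\log n\rceil$ and $1\le d\le m$. There is an integer $2\le U\le n^{C/d}$ such that $\#\mathbf{OV}(n,m)$ reduces in time $O(n^{1+\eta})$ to $O(n^\eta)$ computations, with error $n^{-C}$, of the row sums of a matrix
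$$K_{ij}=\chi(\langle x_i,y_j\rangle/U),\qquad x_i,y_j\in\{0,\dots,U-1\}^d.$$

*Proof.* Since $0\le\langle u,v\rangle\le m$,
$$\mathbf 1[\langle u,v\rangle=0]=\frac1{m+1}\sum_{a=0}^m\chi\Big(\frac{a\langle u,v\rangle}{m+1}\Big).$$
It therefore suffices to compute the row sums of $\chi(\xi\langle u_i,v_j\rangle)$ within $1/4$, for $m+1$ values $\xi\in[0,1)$.

Pad the vectors with zeros and split them into $d$ blocks of length $k=\lceil m/d\rceil$, so that $dk\le2m$. Let $Q$ be a large constant integer, and put $U=Q^k$ and $g=\lfloor Q\xi\rfloor$. For each block $r$ define
$$x_r=\sum_{l=0}^{k-1}u_{r,l}\,Q^l,\qquad y_r=g\sum_{l=0}^{k-1}v_{r,l}\,Q^{k-1-l}.$$
Both numbers are less than $U$, and
$$\frac{x_ry_r}{U}=\sum_{l,l'}g\,u_{r,l}\,v_{r,l'}\,Q^{l-l'-1}.$$
The terms with $l>l'$ are integers. Hence, modulo $1$,
$$\xi\langle u,v\rangle-\frac{\langle x,y\rangle}{U}\equiv\sum_{r,l'}f_{r,l'}(u)\,v_{r,l'},$$
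where
$$f_{r,l'}(u)=\Big(\xi-\frac gQ\Big)u_{r,l'}-g\sum_{l<l'}u_{r,l}\,Q^{l-l'-1}.$$
This is a difference of two numbers in $[0,1/Q]$, so $|f_{r,l'}(u)|\le1/Q$.

With $p_i=2\pi\mathbf i\,f(u_i)$ we obtain
$$\chi(\xi\langle u_i,v_j\rangle)=K_{ij}\exp\langle p_i,v_j\rangle,\qquad|\langle p_i,v_j\rangle|\le\|p_i\|_1\le4\pi m/Q.$$
Apply Lemma 2.8 with $L=\log n$, with $4\pi(c+1)$ in place of $c$, and with $\eta/2$ in place of $\eta$. The constant $C_1$ that it returns does not depend on $Q$. We may therefore choose the constant $Q$ so that $4\pi m/Q\le2^{-C_1}\log n$. Finally, $U\le Q^{2m/d}\le n^{C/d}$ for a suitable $C\ge C_1$.

**Running time:** We use Lemma 2.8 a total of $m+1=O(\log n)$ times. □

Each of these row sum computations can be answered from one instance of $\#\mathbf{Hop}(n,d,U)$.

### 4.2 From counting Hopcroft's problem to the Gauss transform

**Lemma 4.2.** Let $S=dU^2$. Then $\#\mathbf{Hop}(n,d,U)$ reduces in time $n(S\log n)^{O(1)}$ to $S^{O(1)}$ instances of $\mathbf{GT}(n,d,2^{-L})$, in either of the following ways:

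(a) with integer points and $L=O(S\log n)$;

(b) with dyadic points and $L=O(S+\log n)$.

The constants in these bounds are absolute.

*Proof.* Group the sources by their squared norm, which gives at most $S+1$ groups. Within a group, the squared distance to a query $x_i$ determines the inner product with it. So it suffices to find the polynomial
$$H_i(z)=\sum_jz^{\|x_i-y_j\|^2}.$$
It has degree at most $S$, and its coefficients are nonnegative integers with sum at most $n$. Scaling all points by $\lambda$ and computing the Gauss transform gives $H_i(e^{-\lambda^2})$ within $n2^{-L}$.

(a) Choose an integer $\lambda=O(\sqrt{\log n})$ with $z=e^{-\lambda^2}\le1/(4n)$, and choose $L$ with $n2^{-L}\le z^S/8$. The terms of degree above $k$ contribute at most $z^k/4$. So the coefficients can be read off in increasing order of degree, by subtracting the known terms and rounding.

(b) Let $S'\in[S,2S)$ be a power of two, and use $\lambda_k=1+k/S'$ for $0\le k\le S$. The nodes $z_k=e^{-\lambda_k^2}$ lie in $(0,1)$ and satisfy $|z_k-z_{k'}|\ge|k-k'|/(28S)$. Every coefficient of the $k$-th Lagrange basis polynomial therefore has modulus at most
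$$\frac{2^S(28S)^S}{k!\,(S-k)!}\le(112e)^S.$$
Interpolating and rounding recovers $H_i$ once $(S+1)(112e)^Sn2^{-L}\le1/4$. □

### 4.3 The lower bounds

**Theorem 4.3.** For every $1\le\tau<\theta$ there are $\beta>0$ and $d_0$ such that, for every fixed $d\ge d_0$, no algorithm solves $\mathbf{GT}(n,d,2^{-L})$ in time $O(n^\tau L^{\beta d})$. This holds even for integer points.

*Proof.* Choose $\eta>0$ with $\tau+4\eta<\theta$. By Definition 2.2, there is a constant $c_0$ such that $\#\mathbf{OV}(n,\lceil c_0\log n\rceil)$ cannot be solved in time $O(n^{\tau+4\eta})$. Let $C$ be the constant of Lemma 4.1 for $c_0$ and $\eta$, and put $\beta=\eta/(2C)$.

Lemmas 4.1 and 4.2(a) produce $O(n^\eta S^{O(1)})$ instances of the Gauss transform, with
$$S\le d\,n^{2C/d},\qquad L=O(n^{2C/d}\log n).$$
For large fixed $d$ we have $S^{O(1)}=O(n^\eta)$. Also $L^{\beta d}\le n^{\eta+o(1)}$. The supposed algorithm would therefore solve the counting problem in time $n^{\tau+3\eta+o(1)}$, a contradiction. □

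**Theorem 4.4.** For every $1\le\tau<\theta$ there is a constant $c$ with the following property. Let $d(n)$ and $L(n)$ be computable in time $O(n)$, with $d\to\infty$ and $d,L=n^{o(1)}$. If
$$L\ge c\log n\qquad\text{and}\qquad d\log(2+L/d)\ge c\log n,$$
then $\mathbf{GT}(n,d,2^{-L})$ cannot be solved in time $O(n^\tau)$.

*Proof.* Take $\eta$, $c_0$ and $C$ as in the previous proof, and put $m=\lceil c_0\log n\rceil$. Apply Lemmas 4.1 and 4.2(b) in dimension $d'=\min(d,m)$. Since $d'\to\infty$, we have $U\le n^{C/d'}=n^{o(1)}$. We obtain $n^{\eta+o(1)}$ instances, each of which needs $C'(d'U^2+\log n)$ bits of precision for an absolute constant $C'$.

We check that $L$ is at least this large when $c$ is large. If $d\ge m$, then $U=O(1)$ and the requirement is $O(\log n)$. If $d<m$, then
$$2+L/d\ \ge\ n^{c/d}\ \ge\ U^2n^{(c-2C)/m}\ \ge\ (2C'+2)U^2,$$
where we used $n^{1/m}\ge2^{1/(c_0+1)}$. Thus $L\ge2C'dU^2$, and also $L\ge2C'\log n$.

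After padding the points to dimension $d$, the supposed algorithm would solve the counting problem in time $n^{\tau+\eta+o(1)}$, a contradiction. □

## 5 Algorithms for the Gauss Transform from counting

We now run the chain of reductions backwards. Starting from Lemma 3.1, we solve more and more general problems with exponent $\theta$. Each statement holds for every $\eta>0$, so we rescale $\eta$ without comment when composing them.

### 5.1 Rounding to a grid

**Lemma 5.1.** For all $c,\eta>0$ there is a constant $C$ with the following property. If $d\le c\log n$ and $|\lambda|\le c\rho$, then $\mathbf{Exp}(n,d,\lambda,2^{-cL})$ reduces in time $O(n^{1+\eta}L^{O(1)})$ to $O(n^\eta L)$ instances of $\mathbf{Exp}(n,d,\lambda,2^{-CL})$ in which all coordinates are multiples of $1/U$. Here $U=2^{\lceil C\rho\rceil}\ge|\lambda|$.

*Proof.* Round $x_i$ and $y_j$ down to grid points $\bar x_i$ and $\bar y_j$. Put
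$$K_{ij}=\exp(\lambda\langle\bar x_i,\bar y_j\rangle),\qquad p_i=\lambda\cdot(x_i,-\bar x_i),\qquad q_j=(y_j,\bar y_j).$$
Then $\exp(\lambda\langle x_i,y_j\rangle)=K_{ij}\exp\langle p_i,q_j\rangle$.

The bounds $|K_{ij}|\le e^{c^2L}$ and $\|p_i\|_1\le2c^2L$ hold for every $U$. Also
$$|\langle p_i,q_j\rangle|\le2|\lambda|d/U\le2c^2\rho\,(\log n)/U.$$
So Lemma 2.8 applies once $C$ is large enough. □

**Corollary 5.2.** For all $c,\eta>0$, the row sums of $\chi(\langle x_i,y_j\rangle)$, with $x_i,y_j\in[0,1]^m$ and $m\le c\log n$, can be computed within $n^{-c}$ in time $O(n^{\theta+\eta})$.

*Proof.* We may assume $c\ge2\pi$. Use Lemma 5.1 with $\lambda=2\pi\mathbf i$ and $L=\log n$. Then $U$ is a constant, so Lemma 3.1 gives the exact histograms of the inner products of the grid points. □

### 5.2 Counting Hopcroft's problem on short vectors

**Lemma 5.3.** For all $c,\eta>0$, the problem $\#\mathbf{Hop}(n,d,U)$ with $d\log U\le c\log n$ can be solved in time $O(n^{\theta+\eta}U^{O(1)})$.

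*Proof.* Put $N=dU^2+1$. By Fourier inversion,
$$N_{i,t}=\frac1N\sum_{a=0}^{N-1}\chi(-at/N)\sum_j\chi(a\langle x_i,y_j\rangle/N).$$
Write the $r$-th coordinate of $x$ in binary as $\sum_lx_{r,l}2^l$, and let $\{\cdot\}$ denote the fractional part. Then
$$\chi\Big(\frac{a\langle x,y\rangle}N\Big)=\chi\Big(\sum_{r,l}x_{r,l}\Big\{\frac{a2^ly_r}N\Big\}\Big).\tag{1}$$
The argument on the right is an inner product of two vectors in $[0,1]^m$, where $m\le2d\log U\le2c\log n$. Corollary 5.2 gives each inner sum within $1/4$, and rounding then gives $N_{i,t}$.

**Running time:** We use Corollary 5.2 a total of $N$ times, and the inversion takes $O(nN^2)$ arithmetic operations. □

### 5.3 Coarsening the grid with a p-adic expansion

Lemma 5.1 leaves $\Theta(\rho)$ bits in each coordinate. Under the hypothesis $d\log(2\rho)=O(\log n)$, Lemma 5.3 is only guaranteed to accept $O(\log(2\rho))$ bits per coordinate. The next lemma bridges this gap. It uses binomial coefficients because powers of the inner product would be too large for the small primes that we can afford.

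**Lemma 5.4.** Fix $c,\eta>0$, and suppose that
$$d\log(2\rho)\le c\log n,\qquad U\le2^{c\rho},\qquad0\le k\le cL.$$
Given $x_i,y_j\in\{0,\dots,U\}^d$, the integers
$$B_{i,k}=\sum_j\binom{\langle x_i,y_j\rangle}{k}$$
can be computed exactly, for all $i$, in time $O(n^{\theta+\eta}L^{O(1)})$.

*Proof.* We first choose the moduli. We have
$$B_{i,k}\le n\,(dU^2)^k/k!\le n\,U^{2k}e^d=2^{O(\rho^2\log n)}.$$
Take $\kappa=\lceil\gamma\log n\rceil$ from Lemma 2.7, which applies since $d\le c\log n$. Choose consecutive primes $p>k/\kappa$ until the product of the numbers $p^\kappa$ exceeds the bound above. This takes $O(\rho^2)$ primes. Since $k/\kappa=O(\rho)$, all of them are $O(\rho^3)$ by Chebyshev's estimate. By the Chinese remainder theorem, it suffices to find $B_{i,k}$ modulo each $p^\kappa$.

Fix such a prime $p$. For a pair $x,y$ define the integers
$$t=\langle x,y\rangle,\qquad s=\langle x\bmod p,\ y\bmod p\rangle,$$
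with residues taken in $\{0,\dots,p-1\}$. Then $t=s+pa$ for an integer $a\ge0$, and in $\mathbb Z[z]$ we have
$$(1+z)^t=(1+z)^s\sum_{l\ge0}\binom al\big((1+z)^p-1\big)^l.$$
Let $c_l(s)$ be the coefficient of $z^k$ in $(1+z)^s((1+z)^p-1)^l$.

Now $(1+z)^p-1=z^p+p\,g(z)$ for some $g\in\mathbb Z[z]$. If $l\ge2\kappa$, then every term in the binomial expansion of $(z^p+p\,g(z))^l$ is divisible by $z^{p\kappa}$ or by $p^\kappa$. Since $p\kappa>k$, it follows that $p^\kappa$ divides $c_l(s)$. Therefore
$$\binom tk\equiv P_s(t)\pmod{p^\kappa},\qquad\text{where }P_s(T)=\sum_{l<2\kappa}c_l(s)\binom{(T-s)/p}{l}.$$
The polynomial $P_s$ has rational coefficients and degree less than $2\kappa$, and $P_s(t)$ is an integer.

Write $t_{ij}$ and $s_{ij}$ for the values of $t$ and $s$ at the pair $x_i,y_j$. It remains to compute the integer $\sum_jP_{s_{ij}}(t_{ij})$. This is a known rational combination of the moments
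$$\sum_j\mathbf 1[s_{ij}=s]\;t_{ij}^{\,l}=\sum_{|\alpha|=l}\frac{l!}{\alpha!}\,x_i^\alpha\sum_j\mathbf 1[s_{ij}=s]\;y_j^\alpha,\qquad l<2\kappa,\quad s\le dp^2.$$
The weights $y_j^\alpha$ have $O(\kappa\rho)=O(L)$ bits. By Lemma 2.6(a), the innermost sums for a given $\alpha$ are obtained exactly from $O(L)$ instances of $\#\mathbf{Hop}(n,d,p)$ on the reduced vectors. Lemma 5.3 applies to these instances, because $d\log p=O(d\log(2\rho))=O(\log n)$.

**Running time:** There are $O(\rho^2)$ primes and $O(n^\eta)$ multi-indices. Each instance takes time $O(n^{\theta+\eta}p^{O(1)})$, and $p=O(L^3)$. The polynomials $P_s$ can be computed in time $L^{O(1)}$, and all numbers have $L^{O(1)}$ bits. □

**Corollary 5.5.** Fix $c,\eta>0$. If $d\log(2\rho)\le c\log n$ and $0\le\lambda\le c\rho$, then $\mathbf{Exp}(n,d,\lambda,2^{-cL})$ can be solved in time $O(n^{\theta+\eta}L^{O(1)})$.

*Proof.* Apply Lemma 5.1 and multiply the grid points by $U$. An entry of the matrix is now $(1+\zeta)^t$, where $t\le dU^2$ is an integer inner product and
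$$\zeta=e^{\lambda/U^2}-1\le2\lambda/U^2.$$
The $i$-th row sum is thus $\sum_kB_{i,k}\zeta^k$. For $k\ge4ec^2L$,
$$B_{i,k}\,\zeta^k\le n\,(2\lambda d)^k/k!\le n\,(2ec^2L/k)^k\le n2^{-k}.$$
So $O(L)$ terms give the required accuracy, and Lemma 5.4, with a larger constant $c$, computes them. □

### 5.4 Removing the bound on the diameter

The last step cuts space into cubes. In dimension $c\log n$ a point can be close to $2^d=n^c$ cubes, so the cubes have to be placed with some care. We use the shifting technique of [HM85].

**Lemma 5.6.** Fix $c,\eta>0$, and consider an instance of $\mathbf{GT}(n,d,2^{-L})$ with $d\le c\log n$. In time $O(n^{1+\eta}L^{O(1)})$ one can construct disjoint blocks $A_k\times B_k$ of query–source pairs such that:

1. $\sum_k(|A_k|+|B_k|)=O(n^{1+\eta})$.
2. Every pair with $\|u-v\|^2\le2L$ lies in a block.
3. On each block,
$$e^{-\|u-v\|^2}=a(u)\,b(v)\exp(\lambda\langle x(u),y(v)\rangle),$$
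with $x(u),y(v)\in[0,1]^d$, $\ 0<\lambda=O(\rho)$ and $0<a(u),b(v)\le2^{O(L)}$.

*Proof.* Take $\kappa$ from Lemma 2.7, applied to $2c$ and $\eta/2$. Let $h$ be a power of two with $2L/\kappa\le h^2<8L/\kappa$, so that $h^2=O(\rho)$. Let $M\ge4$ be a constant power of two with $(1+2/M)^d\le n^{\eta/2}$.

Cut each axis into intervals of length $Mh$, shifted by one of $0,h,\dots,(M-1)h$. Call a coordinate of a point *exposed* if it lies in the first or last piece of length $h$ of its interval. A given coordinate is exposed for exactly two of the $M$ shifts.

Choose the shifts one axis at a time so as to minimize $\sum_w2^{E(w)}$, where $w$ ranges over all $2n$ points and $E(w)$ counts the exposed coordinates so far. On average over the shifts, each axis multiplies this sum by $1+2/M$. So in the end
$$\sum_w2^{E(w)}\le2n^{1+\eta/2}.$$

Index the resulting cubes by $\mathbb Z^d$. Suppose that $\|w-w'\|^2\le2L$, and compare the indices of the cubes of $w$ and $w'$ in coordinate $r$.

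- If $|w_r-w'_r|<h$, then either the indices agree, or $w_r$ is exposed and they differ by one in a direction determined by $w_r$.
- Otherwise they differ by at most $\lceil|w_r-w'_r|/(Mh)\rceil\le(w_r-w'_r)^2/h^2$. These differences sum to at most $2L/h^2\le\kappa$.

There are at most $\binom{2d+\kappa}{\kappa}=O(n^{\eta/2})$ integer vectors of $\ell_1$-norm at most $\kappa$. So the cube of $w'$ belongs to an explicit list $\mathcal N(w)$ of $O(2^{E(w)}n^{\eta/2})$ cubes. All of these are within $\ell_1$-distance $d+\kappa$ of the cube of $w$.

For an ordered pair of cubes $(P,P')$, form the block consisting of the queries $u\in P$ with $P'\in\mathcal N(u)$ and the sources $v\in P'$ with $P\in\mathcal N(v)$. The nonempty blocks are disjoint and satisfy (1) and (2).

For (3), let $\Delta$ be the index of $P$ minus the index of $P'$. Let $x$ and $y$ be the positions of $u$ and $v$ within their cubes, rescaled to $[0,1]^d$. With $\lambda=2M^2h^2$ we have $\|u-v\|^2=\frac\lambda2\|\Delta+x-y\|^2$. So we may take
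$$a(u)=\exp\big(-\tfrac\lambda2\|\Delta+x\|^2\big),\qquad b(v)=\exp\big(\lambda\langle\Delta,y\rangle-\tfrac\lambda2\|y\|^2\big).$$
Here $a(u)\le1$ and $b(v)\le e^{\lambda(d+\kappa)}=2^{O(L)}$.

**Running time:** The lists have total length $O(n^{1+\eta})$, and sorting them produces the blocks. □

**Theorem 5.7.** There is an absolute constant $p$ such that the following statements hold for every $\eta>0$.

(a) For every constant $c$, the problem $\mathbf{GT}(n,d,2^{-L})$ with $d\log(2+L/d)\le c\log n$ can be solved in time $O(n^{\theta+\eta}L^p)$.

(b) For every fixed $d$, it can be solved in time $O(n^{\theta+\eta}L^p)$ for all $L\ge\log n$.

*Proof.* (a) The hypothesis gives $d\le c\log n$, and hence $\rho\le cL/d$. It follows that $d\log(2\rho)=O(\log n)$.

Apply Lemma 5.6. The pairs outside the blocks contribute at most $e^{-2L}\le2^{-L}/2$ to any $F(u_i)$. By property (3) and Lemma 2.6(b), the row sums of a block can be found within $2^{-L}/2$ from $O(L)$ instances of $\mathbf{Exp}$ with error $2^{-O(L)}$. A query lies in at most $n$ blocks and $F$ carries the factor $1/n$, so this accuracy suffices.

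Let $s=\max(|A_k|,|B_k|)\le n$. If $s\le n^\eta$, sum the block directly. Otherwise $\log s=\Theta(\log n)$, so Corollary 5.5 applies with $s$ in place of $n$ and a larger constant $c$. In both cases the block takes time $O(s\,n^{\theta-1+\eta}L^{O(1)})$. By property (1), the total time is $O(n^{\theta+2\eta}L^{O(1)})$.

(b) If $L\le n$, then (a) applies with $c=2d$. If $L>n$, then direct summation takes time $n^2L^{O(1)}\le nL^{O(1)}$. □

If $\mu=d\log(2+L/d)$ is $o(\log n)$, we can instead expand $\exp(\lambda\langle x,y\rangle)$ on each block to degree $O(L)$. This takes $\binom{d+O(L)}d=2^{O(\mu)}=n^{o(1)}$ terms and gives time $O(n^{1+\eta})$. So the conclusion of Theorem 4.4 fails for $\mu=o(\log n)$ and every $\tau>1$.

## 6 Other transforms with the same exponent

The same reductions determine the exponents of two other classical summation problems.

### 6.1 The sparse Fourier transform in one dimension

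Let $\mathbf{FT}(n,c)$ be the following problem. We are given an integer $N\le n^c$, residues $x_1,\dots,x_n,y_1,\dots,y_n$ modulo $N$, and complex weights $|w_j|\le1$ with $O(\log n)$ bits. We must compute $\sum_jw_j\,\chi(x_iy_j/N)$ within $n^{-c}$ for every $i$.

**Theorem 6.1.** The infimum of all $\tau$ such that $\mathbf{FT}(n,c)$ can be solved in time $O(n^\tau)$ for every $c$ is equal to $\theta$.

*Proof.* For the upper bound, split the weights into four nonnegative parts. Then use Lemma 2.6(b), identity (1) with $d=a=1$, and Corollary 5.2. The lower bound is Lemma 4.1 with $d=1$. □

### 6.2 Coulomb and Riesz potentials

**Theorem 6.2.** Fix a rational $s>0$. Replace the Gaussian in Problem 2.4 by $\|u-v\|^{-s}$, and assume that no query equals a source. Then Theorems 4.3 and 5.7(b) remain true.

*Proof.* Put $\sigma=s/2$. In this proof, multiplicative constants may depend on $s$ and $d$, and lists are padded by repeating one of their own points.

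For the upper bound we use the standard expansion of a power into Gaussians [BM10]. Every squared distance $r$ lies in $[2^{-2L},d\,2^{2L+2}]$. Poisson summation gives
$$h\sum_{k\in\mathbb Z}\exp\big(\sigma kh-re^{kh}\big)=\sum_{l\in\mathbb Z}\Gamma(\sigma-2\pi\mathbf i\,l/h)\;r^{-\sigma+2\pi\mathbf i\,l/h}.$$
By Stirling's formula, $|\Gamma(\sigma+\mathbf iy)|=O(e^{-|y|})$. So for $h\le1$ the right side equals $(\Gamma(\sigma)+O(e^{-1/h}))\,r^{-\sigma}$.

Take $1/h=CL$ for a large constant $C$, and drop the terms with $|kh|>CL$. This approximates $r^{-\sigma}$ within $2^{-L}/2$ by $O(L^2)$ Gaussians, whose scales and coefficients lie between $2^{-O(L)}$ and $2^{O(L)}$. Each of them is handled by Theorem 5.7(b) at precision $O(L)$.

For the lower bound we replace Lemma 4.2(a). Group the sources by norm as before, and give the points an extra coordinate, equal to $0$ for sources and to an integer $H$ for queries. Fix a query, let $r_j\le S$ be its original squared distances, and put $M_k=\sum_jr_j^k$. Then
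$$H^s\sum_j(H^2+r_j)^{-\sigma}=\sum_{k\ge0}\binom{-\sigma}kM_kH^{-2k}.$$
There is a constant $D\ge2$ with $D^{-k}\le|\binom{-\sigma}k|\le D^k$ for all $k$. Choose the least $H$ with $H^2\ge8n(D^2S)^{S+1}$. For $k\le S$, the terms after the $k$-th have total modulus at most
$$2n\,(DS/H^2)^{k+1}\le\tfrac14D^{-k}H^{-2k}.$$
So the integers $M_0,\dots,M_S$ can be read off in order from a value computed at precision $L=O(S\log H)=O(S^3\log n)$. They determine the histogram of the $r_j$ through a Vandermonde system. The proof of Theorem 4.3 now goes through in dimension $d+1$, with $\beta=\eta/(12C)$ for the constant $C$ of Lemma 4.1. □

### 6.3 Total sums

One sometimes needs only the total energy $\sum_iF(u_i)$. Its exponent is that of the usual counting problem.

**Theorem 6.3.** Define $\theta^*$ as in Definition 2.2, for the problem of computing the total number of orthogonal pairs. Theorems 4.3, 4.4 and 5.7 hold with $\theta^*$ in place of $\theta$ for the problem of computing $\sum_iF(u_i)$ within $2^{-L}$.

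*Proof.* Replace every problem by the version that sums its outputs over $i$. Each of our reductions writes the matrix to be summed as
$$\sum_\nu a_\nu(i)\,b_\nu(j)\,K^\nu_{ij},$$
either exactly, approximately or modulo an integer. We handled $b_\nu$ by splitting it into binary digits. Do the same with the positive and negative parts of the real and imaginary parts of $a_\nu$. The total is then obtained from totals of submatrices of the $K^\nu$, at the cost of another factor $L^{O(1)}$.

Errors, and the sizes of the integers to be recovered, grow by a factor $n^{O(1)}$. This changes only the constants. Rounding, interpolation and Chinese remaindering apply to totals just as they do to row sums. In Lemma 4.2 we also group the queries by norm, and in part (a) we take $z\le1/(4n^2)$. □

### 6.4 The equivalence and its limits

Specializing to subquadratic time, we obtain a converse to the hardness results of [AMY].

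**Corollary 6.4.** The following statements are equivalent. In each, $\delta>0$ is some constant independent of $c$ and $d$.

1. For every $c$, the problem $\#\mathbf{OV}(n,\lceil c\log n\rceil)$ can be solved in time $O(n^{2-\delta})$.
2. In every fixed dimension $d$, the Gauss transform can be computed in time $O(n^{2-\delta}L^{p(d)})$, for some function $p(d)=o(d)$.
3. Statement 2 holds with a bounded function $p$.
4. Statement 3 holds for the Coulomb kernel $1/\|u-v\|$.
5. For every $c\ge1$, the problem $\mathbf{GT}(n,\lceil\log n\rceil,n^{-c})$ can be solved in time $O(n^{2-\delta})$.
6. For every $c$, the problem $\mathbf{FT}(n,c)$ can be solved in time $O(n^{2-\delta})$.

*Proof.* Statement 1 says that $\theta<2$. It implies the others by Theorems 5.7, 6.1 and 6.2.

Suppose instead that $\theta=2$. Then Theorem 4.3 rules out 2 and 3, Theorem 6.2 rules out 4, and Theorem 6.1 rules out 6. Theorem 4.4 rules out 5, because both $L/\log n$ and $\mu/\log n$ tend to infinity with $c$. □

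Two restrictions remain. The first is that the equivalence is with counting. By Corollary 6.4, the hardness of the Gauss transform is equivalent to the **OV** conjecture itself exactly if subquadratic detection of an orthogonal pair implies statement 1. We do not know whether it does.

The second is the dimension. Our reduction passes only $O(\log n)$ bits about each point to each counting instance, and it keeps at least one bit per coordinate. It therefore does not reach $d=\omega(\log n)$.

**Problem 6.5.** Can $\mathbf{GT}(n,\lceil\log^2n\rceil,n^{-c})$ be solved in time $O(n^{\theta+\eta})$ for all constants $c\ge1$ and $\eta>0$?
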